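# A Decidability Dichotomy for Entailment in Quantitative Separation Logic with Geometric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative separation logic (QSL) specifies probabilities and expected values of probabilistic pointer programs. Existing decision procedures treat formulae with finitely many values. They cover neither the length of a list nor the probability $p^n$ that $n$ unreliable operations all succeed. We study a logic that counts heap cells and uses the counts linearly, or as exponents of rational probabilities from a set $P$. It has truncated subtraction and the inductive predicates of the bounded-treewidth fragment of separation logic. Its quantifiers only read allocated cells, and it has no magic wands.

We prove that entailment on heaps of bounded treewidth is decidable *if and only if* any two members of $P$ are multiplicatively dependent. In the decidable case, we can check upper and lower invariants of loops with loop-free, arithmetic-free bodies, allocation included, if the annotations confine the heap to bounded treewidth and boundedly many dangling pointers. The undecidable case needs no pointers, variables or quantifiers: the atoms $(1/2)^{\mathsf{size}}$ and $(1/3)^{\mathsf{size}}$ suffice.

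## 1 Introduction

*Quantitative separation logic* (QSL) [5] lifts separation logic (SL) [17] from truth values to numbers. A formula maps each program state to a quantity, such as the probability that a randomized program started there frees all of its memory. Proofs in QSL come down to *entailments* $f\models g$, which state that $f$ is pointwise at most $g$.

*Entailment checking* for QSL was developed by Batz et al. [4]. Their formulae take finitely many values, and they translate a quantitative entailment into one classical entailment per value. This gave the first decidability results for verifying probabilistic pointer programs. They left richer classes of formulae to future work.

*Loops over data structures* typically need infinitely many values. If each step of a traversal succeeds with probability $p$, then a list of length $n$ is traversed successfully with probability $p^n$. A finite-valued lower bound on this probability must vanish on all long lists. Two of the three examples that open the original QSL paper [5] involve quantities of this kind. One bounds the reliability of a faulty garbage collector by $(1-p)^n$. The other bounds the expected length of the result of a lossy list reversal by $n/2$.

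This paper shows when such quantities can be compared automatically. The answer depends on the arithmetic of the probabilities. Two numbers $p,q\in(0,1)$ are *multiplicatively dependent* if $p^i=q^j$ for some positive integers $i,j$. We define a logic $\mathsf{QSL}[P]$ with weights $p^{\text{count}}$ for $p\in P$. On heaps of bounded treewidth, its entailment problem is decidable exactly when the members of $P$ are pairwise dependent. Thus $\{0.999\}$ and $\{1/2,1/4\}$ give decidable logics, and $\{1/2,1/3\}$ does not.

*Contributions.*

- For pairwise dependent bases, we decide entailment on heaps of bounded treewidth. For records with one field, this covers all heaps. Formulae may nest separating conjunction and truncated subtraction freely, and may count the cells of lists, trees and other inductive structures. The restrictions on atoms, products and quantifiers are in Definition 2.
- For any two independent rational bases $p,q$, we show that $f\models0$ is undecidable for formulae built from constants, $p^{\mathsf{size}}$ and $q^{\mathsf{size}}$ by $+$, truncated subtraction, $\cdot$ and $\star$. If cells can be counted by their contents, the connectives of [4] suffice.
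- For arbitrary bases and formulae without linear counts, we approximate the largest violation of an entailment on heaps of bounded treewidth to any precision.
- For pairwise dependent bases, we decide the verification conditions of annotated pointer programs without arithmetic. The annotations must bound the treewidth and the number of dangling pointers. The result covers allocation, and both upper and lower bounds.

*Outline.* Section 2 defines the logic and states the dichotomy. Section 3 shows how its entailments arise in verification. Section 4 proves decidability and Section 5 undecidability. Section 6 applies the procedure to programs. Section 7 reviews related work, and Section 8 concludes. Longer proofs are in the appendix.

## 2 Quantitative Separation Logic with Counting

### 2.1 Program States

Fix a countable set $\mathsf{Vals}$ of values and a set $\mathsf{Locs}\subset\mathsf{Vals}$ of locations. Both $\mathsf{Locs}$ and its complement are infinite, and $0$ is a value that is not a location. Fix a record size $k\ge1$. A *state* $(s,h)$ consists of a stack $s\colon\mathsf{Vars}\to\mathsf{Vals}$ and a heap $h$, which is a finite partial map from $\mathsf{Locs}$ to $\mathsf{Vals}^k$. We write $h'\subseteq h$ for subheaps and $h_1\star h_2$ for disjoint unions.

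A location is *dangling* if it occurs in a record of $h$ but not in $\operatorname{dom}h$. The *treewidth* of a state is that of the graph joining each $\ell\in\operatorname{dom}h$ to the entries of $h(\ell)$. For $k=1$ it is at most $2$. The *width* of a state is the maximum of its treewidth and its number of dangling locations.

### 2.2 Predicates and Counts

For a finite set $V$ of variables, let $\mathfrak S_V(s,h)$ be the following finite structure. Its universe consists of $0$, $s(V)$, $\operatorname{dom}h$ and all entries of records. It has constants for $0$ and the variables in $V$, a unary relation for locations, and one binary relation per field.

We describe predicates by sentences $\psi$, and sets by formulae $\chi(z)$, of monadic second-order logic (MSO). Each is evaluated in $\mathfrak S_V$, where $V$ is the set of program variables it mentions. Such predicates and sets are called *definable*. By relativizing quantifiers, we can evaluate them inside any larger $\mathfrak S_V$, and on any definable subheap.

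The *count* $\#\chi$ is the number of $\ell\in\operatorname{dom}h$ that satisfy $\chi$. We write $\mathsf{size}$ for $\#\mathsf{true}$.

**Definition 1.** An MSO formula is *local* if it is a Boolean combination of equations between $0$, program variables, $z$, and the fields $z.1,\dots,z.k$. A local sentence is called *pure*.

A state is *tight for* a finite set $W$ of variables if every allocated location is reachable from $s(W)$ and every dangling location is in $s(W)$. Let the MSO sentence $\mathsf{tight}_W$ express this. An MSO formula is *tight* if it has the form $\mathsf{tight}_W\wedge\chi$. △

**Example 1.** The predicates $\mathsf{emp}$, $x\mapsto\bar y$ and the list segment $\mathsf{ls}(x,y)$ can be written as tight sentences. So can every predicate defined by progressing, connected and established inductive rules. These predicates are effectively MSO-definable, and their models have computably bounded treewidth [12]. Connectivity and establishment make the models tight for the parameters. Examples are doubly-linked lists, trees, and trees with linked leaves.

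The number of leaves of a tree is a tight count, and so is the depth of a node $y$. The number of cells whose first field equals $x$ is a local count. △

### 2.3 The Logic

**Definition 2.** Let $P\subseteq\mathbb Q\cap(0,1)$. The formulae of $\mathsf{QSL}[P]$ are generated by

$$f\;\to\;[\psi]\mid c\mid \#\chi\mid p^{\#\chi}\mid f+f\mid f\mathbin{\dot-}f\mid f\cdot f\mid f\star f\mid \mathsf{Sup}\,\bar y\colon[x\mapsto\bar y]\star f,$$

where $c\in\mathbb Q_{\ge0}$, $p\in P$, and $\bar y$ consists of $k$ distinct variables other than $x$. An atom $\#\chi$ that is not an exponent is a *linear count*. There are two restrictions.

- **(R1)** In the scope of $\star$, every $\psi$ and $\chi$ is local or tight.
- **(R2)** If one operand of $\cdot$ or $\star$ contains a linear count, then the other contains no count at all. △

Formulae denote *expectations*, that is, maps from states to non-negative numbers. The bracket $[\psi]$ is the indicator of $\psi$. Arithmetic is pointwise, with $a\mathbin{\dot-}b=\max(a-b,0)$. The quantifier maximizes over the values of $\bar y$. As in [5],

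$$(f\star g)(s,h)=\max\{f(s,h_1)\cdot g(s,h_2)\mid h=h_1\star h_2\}.$$

The pointwise connectives of [4] are derivable: $\max(f,g)=f+(g\mathbin{\dot-}f)$, $\min(f,g)=f\mathbin{\dot-}(f\mathbin{\dot-}g)$, and $1-f=1\mathbin{\dot-}f$ for $f\le1$.

We write $f\models g$ if $f\le g$ on all states, and $f\models_t g$ if $f\le g$ on all states of treewidth at most $t$. Our main result is the following.

**Theorem 1 (Dichotomy).** *Let $P\subseteq\mathbb Q\cap(0,1)$ and $t\ge1$. The relation $\models_t$ on $\mathsf{QSL}[P]$ is decidable if and only if any two members of $P$ are multiplicatively dependent. For $k=1$, the same holds for $\models$.*

*Proof.* Combine Theorems 3 and 5 below. For $k=1$, the relations $\models$ and $\models_2$ coincide. ∎

## 3 Entailments in Probabilistic Program Verification

### 3.1 Weakest Preexpectations

We use the language hpGCL of [4,5], with $k$ fields and without arithmetic. Expressions $E$ are variables or $0$, and guards $B$ are pure.

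The *deterministic statements* are skip, assignment, lookup of a field, mutation of a field, and $\mathtt{free}$. Each denotes a partial map $\mathsf{post}$ on states, which is undefined in case of a memory fault. Weakest preexpectations of loop-free programs are given by the following rules.

| $C$ | $\mathsf{wp}[C](X)$ |
|---|---|
| deterministic | $X\circ\mathsf{post}$ where defined, and $0$ elsewhere |
| $x:=\mathtt{new}(\bar E)$ | $(s,h)\mapsto\inf_{\ell\in\mathsf{Locs}\setminus\operatorname{dom}h}X\big(s[x:=\ell],\,h[\ell:=\bar E(s)]\big)$ |
| $C_1;C_2$ | $\mathsf{wp}[C_1](\mathsf{wp}[C_2](X))$ |
| $\{C_1\}\,[c]\,\{C_2\}$ | $c\cdot\mathsf{wp}[C_1](X)+(1-c)\cdot\mathsf{wp}[C_2](X)$ |
| $\mathtt{if}\,(B)\,\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $[B]\cdot\mathsf{wp}[C_1](X)+[\neg B]\cdot\mathsf{wp}[C_2](X)$ |

The rational probabilities $c$ in programs need not belong to $P$.

For a loop with guard $B$, loop-free body $C$ and postexpectation $f$, put

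$$\Psi(I)=[\neg B]\cdot f+[B]\cdot\mathsf{wp}[C](I).$$

If $\Psi(I)\models I$, then $I$ is an upper bound on the weakest preexpectation of the loop. If $f,I\le1$ and $I\models\Psi(I)$, then $I$ is a lower bound on its weakest liberal preexpectation [4,5].

### 3.2 Unreliable Disposal

Let $k=1$. The following loop disposes of a list, but each deallocation is skipped with probability $1-p$:

$$\mathtt{while}\,(x\ne0)\ \{\,y:=\langle x\rangle;\ \{\mathtt{free}(x)\}\,[p]\,\{\mathtt{skip}\};\ x:=y\,\}.$$

For $f=[\mathsf{emp}]$, the formula $I=[\mathsf{ls}(x,0)]\cdot p^{\mathsf{size}}$ satisfies $I\models\Psi(I)$. This entailment is in $\mathsf{QSL}[\{p\}]$.

### 3.3 Lossy List Reversal

The lossy reversal of [5] moves the cells of a list $x$ to a list $y$, and frees each cell with probability $1/2$ instead of moving it. Put $\mathsf{len}(x)=[\mathsf{ls}(x,0)]\cdot\mathsf{size}$. For $f=\mathsf{len}(y)$, an upper invariant is

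$$I=\mathsf{len}(y)\star[\mathsf{ls}(x,0)]+\tfrac12\cdot\big(\mathsf{len}(x)\star[\mathsf{ls}(y,0)]\big).$$

This formula is in $\mathsf{QSL}[\emptyset]$. Both examples are covered by the procedure of Section 6.

## 4 Entailment Checking for Dependent Bases

Suppose that the finitely many bases in an entailment are pairwise dependent. They generate a subgroup of rank at most one in the free abelian group $\mathbb Q_{>0}$. Hence we can compute a rational $r\in(0,1)$ of which they are all positive powers.

### 4.1 Idea and Key Observations

The reduction of [4] enumerates the values of a formula. We enumerate *terms* that describe its values.

*Observation 1.* The sign of a sum of powers of $r$ is a Presburger-definable function of the exponents. Presburger arithmetic can therefore select the best splitting in a separating conjunction, although it cannot express the value of that splitting.

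*Observation 2.* A tight atom is non-trivial on only boundedly many subheaps of a given heap, and these subheaps are definable. Apart from them, only numbers of cells matter.

*Observation 3.* On heaps of bounded treewidth, the cardinalities of definable sets range over an effectively semilinear set.

**Example 2.** Consider $\big([\mathsf{ls}(x,0)]\cdot(1/2)^{\mathsf{size}}\big)\star\big([\mathsf{ls}(y,0)]\cdot(1/4)^{\mathsf{size}}\big)$. On two disjoint lists of lengths $a$ and $b$, its value is $r^{a+2b}$ with $r=1/2$. This is at most $\frac13(1/2)^{\mathsf{size}}$ exactly when $b\ge2$. △

### 4.2 Tame Functions

A *term* in variables $\bar m$ over $\mathbb N$ has the form

$$\tau(\bar m)=\Lambda(\bar m)+\sum_i c_i\,r^{\Lambda_i(\bar m)}.$$

Here $c_i\in\mathbb Q$, $\Lambda$ is a linear form over $\mathbb Q$, and the $\Lambda_i$ are linear forms over $\mathbb N$. The term is *exponential* if $\Lambda=0$. It is *constant* if all $\Lambda_i$ vanish as well.

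**Lemma 1.** *For every term $\tau$, the set $\{\bar m\mid\tau(\bar m)\ge0\}$ is effectively Presburger-definable.*

*Proof.* By induction on the number of summands. See Appendix A. ∎

**Definition 3.** A function $F\colon\mathbb N^d\to\mathbb Q_{\ge0}$ is *tame* if it is given by finitely many pairs of a Presburger formula $\theta_j(\bar n,\bar m)$ and a term $\tau_j(\bar m)$ as follows. For every $\bar n$, some $\theta_j(\bar n,\bar m)$ holds. Whenever it does, $F(\bar n)=\tau_j(\bar m)$. We call $F$ *exponential* or *constant-term* if all $\tau_j$ are exponential or constant, respectively. △

**Lemma 2.** *For tame $F$ and $G$, the relation $F(\bar n)\le G(\bar n')$ is effectively Presburger-definable. Tame functions are effectively closed under:*

1. *Presburger-definable substitutions and case distinctions;*
2. *$+$ and $\dot-$;*
3. *products, if both factors are exponential or one is constant-term;*
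4. *$\bar n\mapsto\max\{F(\bar n,\bar u)\mid\delta(\bar n,\bar u)\}$, if the Presburger formula $\delta$ has finitely many solutions $\bar u$, and at least one, for each $\bar n$.*

*These operations preserve being exponential and being constant-term.*

*Proof.* See Appendix A. ∎

### 4.3 From Formulae to Tame Functions

**Definition 4.** Let $\mathcal C$ be a class of states defined by a condition on heaps. A *presentation* of an expectation $X$ on $\mathcal C$ consists of finitely many *ghost variables* on which $X$ does not depend, a definable predicate $\gamma$, definable sets $Z_1,\dots,Z_d$, and a tame function $F$, such that:

1. every state in $\mathcal C$ satisfies $\gamma$ after changing only the values of ghost variables;
2. $X=F(|Z_1|,\dots,|Z_d|)$ on every state in $\mathcal C$ that satisfies $\gamma$. △

We can record the truth of a definable predicate as the cardinality of a set that is $\{0\}$ or $\emptyset$. Two presentations can be merged by renaming their ghost variables apart, conjoining the predicates $\gamma$, and listing all sets.

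For $J\subseteq W$, let $R_{W,J}$ be the set of locations reachable from $s(J)$ along paths that lie entirely in $\operatorname{dom}h\setminus s(W\setminus J)$. This set is definable.

**Lemma 3.** *If $h'\subseteq h$ and $(s,h')$ is tight for $W$, then $\operatorname{dom}h'=R_{W,J}$ for $J=\{x\in W\mid s(x)\in\operatorname{dom}h'\}$.*

*Proof.* Every cell of $h'$ is reached from $s(J)$ inside $\operatorname{dom}h'$, and $\operatorname{dom}h'$ avoids $s(W\setminus J)$. Conversely, a path as in the definition of $R_{W,J}$ starts in $\operatorname{dom}h'$. Its first location outside $\operatorname{dom}h'$ would be dangling in $h'$, and hence in $s(W\setminus J)$. So there is no such location. ∎

**Theorem 2.** *Every formula whose bases are positive powers of $r$ has a computable presentation on the class of all states.*

*Proof.* We divide the heap into the regions cut out by the sets $R_{W,J}$ and the local formulae. By Lemma 3, a subheap matters only through its number of cells in each region. See Appendix A for details. ∎

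Observation 3 is Courcelle's extension of Parikh's theorem.

**Fact 1** ([7]; see also [8, Ch. 7])**.** *Let $t\in\mathbb N$, and let $\gamma$ and $\chi_1(z),\dots,\chi_d(z)$ be MSO formulae over a finite signature of constants and unary and binary relations. For each finite model of $\gamma$ of treewidth at most $t$, form the vector of cardinalities of the sets defined by $\chi_1,\dots,\chi_d$. The set of these vectors is effectively Presburger-definable.*

**Theorem 3.** *Given $t$ and formulae $f,g$ whose bases are pairwise multiplicatively dependent, it is decidable whether $f\models_t g$.*

*Proof.* Compute merged presentations of $f$ and $g$, with predicate $\gamma$ and tame functions $F,G$. Let $V$ contain all variables involved. Up to isomorphism, the structures $\mathfrak S_V(s,h)$ form a first-order definable class of finite structures. Fact 1 therefore gives a Presburger formula $\theta(\bar n)$ for the cardinality vectors of the states of treewidth at most $t$ that satisfy $\gamma$.

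Changing ghost variables affects neither $f$, nor $g$, nor the treewidth. Hence

$$f\models_t g\quad\text{iff}\quad\forall\bar n\colon\ \theta(\bar n)\to F(\bar n)\le G(\bar n).$$

By Lemma 2, this is a sentence of Presburger arithmetic. ∎

The same construction gives an approximation for arbitrary bases.

**Theorem 4.** *Let $f,g$ have arbitrary rational bases and no linear counts. Given $t$ and a rational $\varepsilon>0$, one can compute, up to $\varepsilon$, the supremum of $f\mathbin{\dot-}g$ over all states of treewidth at most $t$.*

*Proof.* By truncating the weights. See Appendix A. ∎

## 5 Undecidability for Independent Bases

Fix multiplicatively independent $p,q\in\mathbb Q\cap(0,1)$. *Size formulae* are generated by

$$f\;\to\;c\mid p^{\mathsf{size}}\mid q^{\mathsf{size}}\mid f+f\mid f\mathbin{\dot-}f\mid f\cdot f\mid f\star f.$$

Their value depends only on the number $n$ of allocated cells. We identify them with functions on $\mathbb N$, so that $(f\star g)(n)=\max_{a+b=n}f(a)g(b)$. Every $n$ is the size of a state of treewidth at most one, so $\models$ and $\models_t$ agree on size formulae for $t\ge1$.

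**Theorem 5.** *The problem whether $f\models0$ holds for a size formula $f$ is $\Pi^0_1$-complete.*

### 5.1 Idea and Key Observations

A size formula sees one number. It has no variables in which to keep a second number or a machine configuration. We overcome this in three steps.

*Observation 4.* Lowering the operands of $\star$ by exponentially small amounts does not move an optimal splitting whose affected parts are large. The change in the result then reveals information about that splitting.

*Observation 5.* A product of the form $(1-cp^a)(1-cq^b)$ with $a+b=n$ is largest when $p^a$ and $q^b$ have the same order of magnitude. The ratio $p^a/q^b$ at the optimum follows an irrational rotation as $n$ grows.

*Observation 6.* A number can be read as a list. Split it as $a+b$ such that $b$ steps of the rotation return exceptionally close to the origin. Then $b$ is the tail, and the rescaled distance to the origin is the first entry. One further $\star$ checks a condition on all tails at once.

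### 5.2 Expressing a Rotation

Let $\mathcal D$ be the set of functions $F\colon\mathbb N\to\mathbb Q$ such that

$$(pq)^{Kn}F(n)=f(n)-g(n)\qquad\text{for all }n,$$

for some $K\in\mathbb N$ and size formulae $f,g$. A subset of $\mathbb N$ is *expressible* if its indicator is in $\mathcal D$. The closure properties below are all effective.

**Lemma 4.**

1. *$\mathcal D$ is a ring containing $\mathbb Q$ and the functions $n\mapsto(p^iq^j)^n$ for $i,j\in\mathbb Z$. It is closed under $\max$ and $\min$, and under $\star$ of non-negative functions.*
2. *For each $F\in\mathcal D$ there is an integer $D\ge2$ with $D^{n+1}F(n)\in\mathbb Z$ and $|F(n)|\le D^{n+1}$ for all $n$.*
3. *For $F\in\mathcal D$, the set $\{n\mid F(n)>0\}$ is expressible. Expressible sets are closed under Boolean operations and include all finite sets.*
4. *For positive $A,B\in\mathcal D$ there is $\delta\in(0,1)$ such that, for all $n$, every non-maximal product $A(a)B(b)$ with $a+b=n$ is at most $(1-\delta^{n+1})\cdot(A\star B)(n)$.*

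*Proof.* See Appendix B. ∎

Let $w(n)$ be the unique number in the interval $(pq,1]$ of the form $p^n(pq)^j$ with $j\in\mathbb Z$.

**Lemma 5.** *The function $w$ is in $\mathcal D$.*

*Proof.* By Observations 4 and 5. See Appendix B. ∎

Put $L=-\ln(pq)$ and $e(n)=-\ln w(n)\in[0,L)$. Then $e(a+b)\equiv e(a)+e(b)\pmod L$. Since $\ln p/\ln(pq)$ is irrational, the points $e(n)$ are dense in $[0,L)$.

For $n\ge1$, both $1-w(n)$ and $w(n)-pq$ are positive. They are lower bounds on $e(n)$ and $L-e(n)$, respectively. Lemma 4(2) thus gives a constant $\kappa\in(0,1/100]$ with

$$\kappa^n\le e(n)\le L-\kappa^n\qquad(n\ge1).\tag{1}$$

Fix a power $\eta$ of $pq$ with $\eta\le\kappa^3$.

### 5.3 Reading Numbers as Lists

Define $A\in\mathcal D$ by $A(0)=1$ and $A(a)=1+\eta^a$ for $a\ge1$. The *score* of a splitting $n=a+b$ is $A(a)w(b)$. Let $\sigma(n)$ be the largest $b$ among the splittings of maximal score, and put

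$$S=\{n\ge1\mid\sigma(n)\ge n/2\}.$$

For $n\ge1$ we have $\sigma(n)<n$, because $b=0$ scores more than $1$ and $b=n$ does not.

Let $\mathcal K$ be the ring of quotients $F/G$ with $F,G\in\mathcal D$ and $G$ positive everywhere. Comparisons between members of $\mathcal K$ define expressible sets. We can also divide in $\mathcal K$: wherever $F\ne0$, the reciprocal of $F/G$ equals $FG/(F^2+[F=0])$.

**Lemma 6.** *The set $S$ is expressible. For every $H\in\mathcal K$, one can construct a member of $\mathcal K$ that agrees with $H\circ\sigma$ on $S$.*

*Proof.* By Observation 4. See Appendix B. ∎

With a number $n$ we associate the sequences

$$n_0=n,\qquad n_{j+1}=\sigma(n_j),\qquad d_j=n_j-n_{j+1},\qquad \xi_j=\frac{1-w(n_{j+1})}{\eta^{3d_j}}.$$

The $\xi_j$ are the entries of the list encoded by $n$. For each fixed $j$, Lemma 6 shows that the condition $n_0,\dots,n_j\in S$ is expressible. Under this condition, $w(n_{j+1})$, $\eta^{d_j}=\eta^{n_j}/\eta^{n_{j+1}}$ and $\xi_j$ agree with members of $\mathcal K$.

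### 5.4 Simulating Counter Machines

Let $\mathcal M$ be a deterministic two-counter machine with states $1,\dots,m$. It starts in configuration $(1,0,0)$ and halts in state $m$. Halting is $\Sigma^0_1$-complete [15].

Put $\operatorname{code}(i,c_1,c_2)=(i,m+c_1,m+c_2)$, and let $\|\cdot\|$ be the maximum norm. Choose a map $\Phi\colon\mathbb R^3\to\mathbb R^3$ as follows. It adds to its argument one of finitely many integer vectors, selected by finitely many comparisons of coordinates with half-integers. If $\omega$ is a non-halting configuration with successor $\omega'$, and $\|v-\operatorname{code}(\omega)\|<1/2$, then

$$\Phi(v)-\operatorname{code}(\omega')=v-\operatorname{code}(\omega).\tag{2}$$

This is possible because a step depends only on the state and on which counters are zero.

**Definition 5.** A number $n$ is *good* if $n\notin S$, or if both of the following hold.

- **(G1)** $1-w(n_1)\le\eta^{2d_0}$, and if $n_1\in S$ then $d_1\ge2d_0$.
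- **(G2)** If $\xi_0<m-\frac12$, then $n_1,\dots,n_5\in S$ and $\|(\xi_3,\xi_4,\xi_5)-\Phi(\xi_0,\xi_1,\xi_2)\|\le6\eta^{d_0}$.

A number $n$ is *accepting* if both of the following hold.

- **(A1)** $n$ is good, $n_0,n_1,n_2\in S$, and $\|(\xi_0,\xi_1,\xi_2)-\operatorname{code}(1,0,0)\|\le\frac14$.
- **(A2)** Every $b\le n$ with $A(n-b)w(b)>1$ is good. △

**Lemma 7.** *An accepting number exists if and only if $\mathcal M$ halts.*

*Proof.* Condition (A2) forces every tail to be good, so a non-halting run would need infinitely many tails. Conversely, we build the number for a halting run from best one-sided approximations. See Appendix B. ∎

*Proof of Theorem 5.* Size formulae can be evaluated at every $n$, so the problem is in $\Pi^0_1$.

Goodness and (A1) are expressible by Section 5.3, since $d_1\ge2d_0$ means $\eta^{d_1}\le(\eta^{d_0})^2$. Condition (A2) says that

$$\big(A\star(w\cdot[\text{not good}])\big)(n)\le1.$$

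We can therefore compute $K$ and size formulae $f,g$ with $(pq)^{Kn}\cdot[n\text{ is accepting}]=f(n)-g(n)$. By Lemma 7, $f\mathbin{\dot-}g\models0$ holds exactly when $\mathcal M$ does not halt. ∎

Truncated subtraction is not a connective of [4]. We can dispense with it by counting cells according to their contents.

**Theorem 6.** *Consider the formulae built from pure predicates and the atoms $p^{\#(z.1=x)}$ and $q^{\#(z.1=x)}$, for variables $x$, by convex combinations, $\cdot$, $1-f$, $\max$, $\min$ and $\star$. On these formulae, $\models$ and $\models_t$ for every $t\ge1$ are undecidable.*

*Proof.* By reduction from Theorem 5. See Appendix B. ∎

## 6 Application: Decidable Invariant Checking

We now combine formulae with programs. *Verification terms* are generated by

$$X\;\to\;f\mid X+X\mid X\mathbin{\dot-}X\mid c\cdot X\mid[B]\cdot X\mid\mathsf{wp}[C](X),$$

where $f\in\mathsf{QSL}[P]$ and $C$ is a loop-free program as in Section 3.1.

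**Definition 6.** A formula is *confined* if it is supplied with a number $t$ such that it vanishes on all states of width greater than $t$. △

Let $\varphi$ be a separating conjunction of points-to atoms and of the inductive predicates from Example 1. By [12], its models have computably bounded width. Every formula that vanishes outside finitely many such $\varphi$ is thus confined. This includes the annotations in Sections 3.2 and 3.3.

**Theorem 7.** *Let the members of $P$ be pairwise multiplicatively dependent, and let $X,Y$ be verification terms.*

1. *Given $t$, it is decidable whether $X\le Y$ on all states of width at most $t$.*
2. *If all formulae occurring in $X$ are confined, it is decidable whether $X\models Y$.*

*Proof.* Presentations are preserved by $\mathsf{wp}$. For allocation, ghost variables name the dangling locations and one fresh location. See Appendix C. ∎

**Corollary 1.** *Let $P$ be as in Theorem 7, and let $f,I\in\mathsf{QSL}[P]$ be confined. For every loop with a loop-free body as in Section 3.1, both $I\models\Psi(I)$ and $\Psi(I)\models I$ are decidable.*

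Since $\min$ and $\max$ are derivable, Theorem 7 also decides the premises of latticed $k$-induction [3] for confined annotations.

## 7 Related Work

*Quantitative entailments.* The closest work is [4]. Its finite set of values is the model for our finite set of terms. Its decidable fragment gives upper bounds for loop- and allocation-free programs, with finite-valued formulae and no inductive predicates. That fragment allows arbitrary supremum quantifiers and arbitrary heaps, so Theorem 7 does not contain it.

Basgöze et al. [2] check quantitative entailments modulo SMT theories. Ascari and D'Osualdo [1] decide a fragment of a probabilistic separation logic in which $\star$ denotes independence of random variables. For probabilistic automata, Daviaud et al. [9] relate containment to inequalities between sums of exponentials.

*Counting in separation logic.* Bozga, Iosif and Perarnau [6] study a Boolean-valued logic of lists with length constraints. Our use of MSO and treewidth follows Iosif, Rogalewicz and Šimáček [12]. That the dangling pointers of such predicates are named by parameters is central to the work of Matheja, Pagel and Zuleger [14]. Reducing set constraints to the cardinalities of Venn regions is the method used by Wies, Piskac and Kuncak [19]. Lemma 1 is the classical dominance argument for powers of one base [10,18].

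*Arithmetic with two bases.* Hieronymi and Schulz [11] proved Presburger arithmetic with the powers of two independent integers undecidable. Karimov et al. [13] reduced the number of quantifier blocks to three, and Reid [16] to two. Storing a computation in exceptionally good approximations goes back to [11]. In Reid's construction each element of a chain identifies its predecessor, and one universal block checks all links. Section 5.4 shares this plan.

These reductions quantify over several numbers simultaneously, whereas size formulae have no variables. Lemmas 5 and 6, which extract the rotation and the tail function from $\star$, close this gap. Our proof needs only the elementary bound (1), and no estimates for linear forms in logarithms.

## 8 Discussion and Conclusion

Infinitely many values do not by themselves make QSL entailment undecidable. For $\mathsf{QSL}[P]$ on heaps of bounded treewidth, the boundary is multiplicative dependence of the bases. On the decidable side are invariants about expected sizes and about the reliability of traversals. On the other side, undecidability arises from heap sizes alone. Approximate comparison remains possible there for formulae without linear counts.

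Some restrictions are unavoidable. Without (R2), products of local counts encode Hilbert's tenth problem. Without a treewidth bound, the MSO atoms for $k\ge2$ encode finite satisfiability of first-order logic.

We have not optimized complexity, and the procedure inherits the non-elementary cost of MSO. We also leave open whether Theorem 5 holds for variable-free formulae without truncated subtraction.

## A Appendix to Section 4

### Proof of Lemma 1

We first show by induction on $d$ that the sign of $\sum_{i=1}^d c_ir^{e_i}$ is a Presburger-definable function of $\bar e\in\mathbb N^d$. Drop zero coefficients. The case $d\le1$ is trivial.

Otherwise, distinguish cases on the order of the exponents, say $e_1\le\dots\le e_d$. Choose $N$ with $r^N\sum_i|c_i|<|c_1|$. If $e_2\ge e_1+N$, the sign is that of $c_1$. If $e_2=e_1+j$ with $j<N$, merge the first two summands into $(c_1+c_2r^j)r^{e_1}$ and use the induction hypothesis.

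Now consider a general term. Its exponential part has absolute value at most $C=\sum_i|c_i|$. If $|\Lambda(\bar m)|>C$, the sign is that of $\Lambda(\bar m)$. Otherwise $\Lambda(\bar m)$ has one of finitely many rational values $c$. In each such case, replace it by $c\,r^0$. ∎

### Proof of Lemma 2

Let $F$ and $G$ be given by pairs $(\theta_i,\tau_i)$ and $(\theta'_j,\tau'_j)$. Then $F(\bar n)\le G(\bar n')$ is equivalent to

$$\bigvee_{i,j}\exists\bar m,\bar m'\colon\ \theta_i(\bar n,\bar m)\wedge\theta'_j(\bar n',\bar m')\wedge\tau_i(\bar m)\le\tau'_j(\bar m').$$

This is a Presburger formula by Lemma 1.

Item 1 changes only the formulae $\theta_i$. For items 2 and 3, conjoin $\theta_i$ and $\theta'_j$ over disjoint auxiliary variables and combine the terms. For $\dot-$, distinguish cases on $\tau_i\le\tau'_j$. Under the hypothesis of item 3, a product of terms is a term.

For item 4, keep $\tau_i$ and replace $\theta_i$ by

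$$\exists\bar u\colon\ \delta(\bar n,\bar u)\wedge\theta_i(\bar n,\bar u,\bar m)\wedge\forall\bar u'\big(\delta(\bar n,\bar u')\to F(\bar n,\bar u')\le F(\bar n,\bar u)\big).\qquad∎$$

### Proof of Theorem 2

Throughout, formulae without linear counts receive exponential functions. Formulae without any counts receive constant-term functions. By (R2), all products that arise are then allowed by Lemma 2.

Atoms have immediate presentations. Pointwise connectives are handled by merging presentations and applying Lemma 2. It remains to treat a formula $f$ whose outermost connective is $\star$ or $\mathsf{Sup}$. By (R1), all of its atoms are local or tight.

*Removing quantifiers.* Rename the bound variables apart and make them ghost variables. For each quantifier $\mathsf{Sup}\,\bar y\colon[x\mapsto\bar y]\star g$, let $\gamma$ require:

$$\text{if }s(x)\in\operatorname{dom}h,\text{ then }h(s(x))=s(\bar y).$$

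We can satisfy $\gamma$ by assigning the ghost variables from the outermost quantifier inwards. Under $\gamma$, the quantified formula equals $[x\mapsto\bar y]\star g$ on every subheap of $h$. Indeed, no other value of $\bar y$ makes $x\mapsto\bar y$ true on a subheap. We may thus assume that $f$ has no quantifiers.

*Regions.* Consider the following subsets of $\operatorname{dom}h$:

- the sets $R_{W,J}$, for each $W$ occurring in a tight atom and each $J\subseteq W$;
- the sets defined by the local formulae $\chi$ in $f$.

Let $A_1,\dots,A_d$ be their Venn regions inside $\operatorname{dom}h$. The *profile* of $h'\subseteq h$ is $\pi(h')=(|A_i\cap\operatorname{dom}h'|)_{i\le d}$.

Let the vector $\bar n$ list:

- the profile $\pi(h)$;
- the truth values of the pure predicates in $f$;
- for each tight $\psi$ or $\chi$, with variable set $W$, and each $J\subseteq W$, the truth value of $\psi$ or the count $\#\chi$ on the restriction of $h$ to $R_{W,J}$.

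All entries of $\bar n$ are cardinalities of definable sets. We construct, for each subformula $g$, a tame function $F_g$ such that

$$g(s,h')=F_g(\bar n,\pi(h'))\qquad\text{for all }h'\subseteq h.$$

*The case of atoms.* A pure predicate is read from $\bar n$. A local count is a sum of entries of $\pi(h')$.

The equation $\operatorname{dom}h'=R_{W,J}$ holds exactly when $\pi(h')$ equals $\pi(h)$ on the regions inside $R_{W,J}$ and vanishes on the others. If it holds for some $J$, take the first such $J$ and read the tight predicate or count from $\bar n$. If it holds for no $J$, then by Lemma 3 the predicate is false and the count is $0$.

In each case, the truth value or count is a Presburger-definable function of $\bar n$ and $\pi(h')$. A count $m$ then contributes the term $m$ or $r^{jm}$.

*The case of pointwise connectives.* Apply Lemma 2.

*The case $g_1\star g_2$.* The splittings of $h'$ realize exactly the pairs of profiles that sum to $\pi(h')$. So put

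$$F_{g_1\star g_2}(\bar n,\bar v)=\max_{\bar v_1+\bar v_2=\bar v}F_{g_1}(\bar n,\bar v_1)\cdot F_{g_2}(\bar n,\bar v_2).$$

This function is tame by Lemma 2.

Finally, $f(s,h)=F_f(\bar n,\pi(h))$, and $\pi(h)$ is part of $\bar n$. ∎

### Proof of Theorem 4

Replace each atom $p^{\#\chi}$ by the function that agrees with it when $\#\chi\le N$ and is $0$ otherwise. All subformulae are bounded. On bounded arguments, every connective is Lipschitz for the supremum norm, with a constant computable from the bounds. We can therefore compute $N$ such that $f\mathbin{\dot-}g$ changes by at most $\varepsilon$ on every state.

The truncated atoms are constant-term tame functions of their counts. The proof of Theorem 2 now yields a constant-term presentation, whatever the bases are. It has finitely many candidate values. By Fact 1, we can decide which of them are attained on treewidth at most $t$. Output the largest. ∎

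## B Appendix to Section 5

### Proof of Lemma 4

(1) We can always increase $K$ by multiplying both size formulae by a power of $p^{\mathsf{size}}\cdot q^{\mathsf{size}}$. The ring properties and the listed functions follow.

The function $\max(F,0)$ is represented by $f\mathbin{\dot-}g$. This gives $\max$ and $\min$, and shows that a non-negative member of $\mathcal D$ is represented by a single formula. Closure under $\star$ follows because $(pq)^{Ka}(pq)^{Kb}=(pq)^{Kn}$ whenever $a+b=n$.

(2) Use induction on size formulae. If $D_1,D_2$ work for two formulae, then $2D_1D_2$ works for their sum, difference, truncated difference, product and $\star$. For $\star$, note that $D_1^{a+1}D_2^{b+1}$ divides $(D_1D_2)^{a+b+1}$. Rescaling by $(pq)^{-Kn}$ preserves the property.

(3) Choose a power $\nu\le1/D$ of $pq$. By (2), the indicator of $F>0$ is $\min\big(1,\nu^{-(n+1)}\max(F(n),0)\big)$. Boolean operations are ring operations on indicators. The singleton $\{j\}$ is defined by $p^n=p^j$.

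(4) Let $D$ be the product of the constants for $A$ and $B$ from (2). All products with $a+b=n$ are multiples of $D^{-(n+1)}$ and are at most $D^{n+1}$. Take $\delta=D^{-2}$. ∎

### Proof of Lemma 5

Choose a prime $N$ that divides no numerator or denominator of $p$, $q$ or $q-p$. Put

$$U(a)=1-p^a/N,\qquad V(b)=1-q^b/N.$$

Both functions lie in $\mathcal D$ and take values in $[1/2,1)$. We have $U(a+1)/U(a)=1+\alpha_a$ and $V(b+1)/V(b)=1+\beta_b$, where

$$\alpha_a=\frac{1-p}{Np^{-a}-1},\qquad\beta_b=\frac{1-q}{Nq^{-b}-1}.$$

*The optimal splitting.* Passing from $(a,b+1)$ to $(a+1,b)$ multiplies the product $UV$ by $(1+\alpha_a)/(1+\beta_b)$. For fixed $a+b$, this factor strictly decreases with $a$.

The factor is never $1$. Indeed, $\alpha_a=\beta_b$ would give

$$N\big((1-p)q^{-b}-(1-q)p^{-a}\big)=q-p.$$

The right side has $N$-adic valuation zero, and the left side does not. Hence $U(a)V(b)$ has a unique maximizer $(a_n,b_n)$ subject to $a+b=n$.

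For large $n$ we have $\alpha_0>\beta_{n-1}$ and $\beta_0>\alpha_{n-1}$, so $a_n,b_n\ge1$. Comparing the maximizer with its neighbours gives

$$\alpha_{a_n}<\beta_{b_n-1}\qquad\text{and}\qquad\beta_{b_n}<\alpha_{a_n-1}.$$

The ratios $\alpha_a/p^a$ and $\beta_b/q^b$ lie between positive constants. Therefore so does

$$v(n)=p^{a_n}q^{-b_n}=p^n(pq)^{-b_n}.$$

In particular, there is $\varepsilon>0$ such that $a_n,b_n\ge\varepsilon n$ for all large $n$.

*Extracting $v$.* For a power $\mu$ of $pq$, put

$$U'(a)=U(a)-(\mu p)^{a+1},\qquad V'(b)=V(b)-(\mu/q)^{b+1}.$$

For small $\mu$, these are positive members of $\mathcal D$. By Lemma 4(4), the maximal product $U(a_n)V(b_n)$ exceeds all others by at least $\delta^{n+1}/4$.

Replacing $U$ by $U'$, or $V$ by $V'$, or both, does not increase any product. For large $n$, it lowers the product at $(a_n,b_n)$ by at most $2(\mu/q)^{\varepsilon n+1}$. Choose $\mu$ so small that this is less than $\delta^{n+1}/4$ for all $n$.

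Then, for large $n$, the splitting $(a_n,b_n)$ is optimal in all four cases. Consequently,

$$(U\star V-U'\star V-U\star V'+U'\star V')(n)=(\mu p)^{a_n+1}(\mu/q)^{b_n+1}=\mu^{n+2}\,\frac pq\,v(n).$$

By Lemma 4(1) and (3), we can rescale and correct finitely many values. So $v\in\mathcal D$.

Finally, $w(n)=v(n)(pq)^j$ for an integer $j$ from a fixed finite range. We select $j$ by comparing $v(n)$ with constants. Thus $w\in\mathcal D$. ∎

### Proof of Lemma 6

Let $M=A\star w$, and let $\delta$ be the constant from Lemma 4(4) for $A$ and $w$. Choose a power $\lambda$ of $pq$ with $\lambda\le\delta^2/4$. For $G\in\mathcal D$ with values in $[0,1]$, define $M_G\in\mathcal D$ by

$$M_G(n)=\max_{a+b=n}A(a)\,w(b)\big(1-\lambda^{b+1}(1+G(b))\big).$$

The *loss* of a splitting is $1$ minus the ratio of its term in this maximum to $M(n)$. Thus $1-M_G(n)/M(n)$ is the least loss. A splitting of maximal score has loss $\lambda^{b+1}(1+G(b))$. Every other splitting has loss at least $\delta^{n+1}$.

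Suppose that $\sigma(n)\ge n/2$. The loss at $b=\sigma(n)$ is at most $2\lambda^{\sigma(n)+1}$. This is less than $\delta^{n+1}$. It is also less than $\lambda^{\sigma(n)}$, which is a lower bound on the loss of every other splitting of maximal score. Hence

$$1-M_G(n)/M(n)=\lambda^{\sigma(n)+1}\big(1+G(\sigma(n))\big).\tag{3}$$

For $G=0$, the square of this number is at most $\lambda^{n+2}$.

Suppose instead that $\sigma(n)<n/2$, and let $G=0$. Then every squared loss exceeds $\lambda^{n+2}$. For splittings of maximal score this holds because $2b<n$. For the others it holds because $\delta^{2n+2}>\lambda^{n+2}$. It follows that

$$S=\{n\ge1\mid(1-M_0(n)/M(n))^2\le\lambda^{n+2}\},$$

which is expressible. On $S$, equation (3) gives

$$G\circ\sigma=\frac{M-M_G}{M-M_0}-1.$$

This proves the second claim for members of $\mathcal D$ with values in $[0,1]$. By Lemma 4(2), every $F\in\mathcal D$ can be written as

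$$F(n)=\frac{\nu^{n+1}\max(F(n),0)-\nu^{n+1}\max(-F(n),0)}{\nu^{n+1}},$$

where $\nu$ is a power of $pq$ and all three parts take values in $[0,1]$. The claim therefore extends to $\mathcal D$, and by division to $\mathcal K$. ∎

### Proof of Lemma 7

**If $n$ is accepting, then $\mathcal M$ halts.** The numbers $n_j$ strictly decrease while they are in $S$. Let $J$ be the first index with $n_J\notin S$. By (A1), $J\ge3$.

We first show that $n_0,\dots,n_J$ are good. For $n_0$ this is part of (A1). Suppose that $j<J$ and that $n_0,\dots,n_j$ are good. By (G1), $d_{i+1}\ge2d_i$ for $i<j$. Hence

$$1\le n-n_{j+1}=d_0+\dots+d_j\le2d_j-1.$$

Using (G1) for $n_j$, we obtain

$$A(n-n_{j+1})\,w(n_{j+1})\ge(1+\eta^{2d_j-1})(1-\eta^{2d_j})>1.$$

So $n_{j+1}$ is good by (A2). We also obtain $d_j\ge j+1$ for all $j<J$.

Suppose that $\mathcal M$ has an infinite run $\omega_0,\omega_1,\dots$. We claim that, for every $i$, we have $3i+2<J$ and

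$$\|(\xi_{3i},\xi_{3i+1},\xi_{3i+2})-\operatorname{code}(\omega_i)\|\le\tfrac14+\sum_{j<3i}6\eta^{j+1}<\tfrac12.$$

For $i=0$ this is (A1). If it holds for $i$, then $\xi_{3i}<m-\frac12$, because $\omega_i$ is not halting. Now (G2) for $n_{3i}$, together with (2), gives the claim for $i+1$. This contradicts the finiteness of $J$.

**If $\mathcal M$ halts, then an accepting number exists.** Let $c_0,\dots,c_{J-1}$ be the concatenated codes of the halting run. These are positive integers. Let $c$ be their maximum.

*Step 1: well-separated approximations.* Call $y\in(0,L)$ *free* if it lies in none of the intervals $[e(a),e(a)+\eta^a]$ with $a\ge1$. By (1), these intervals are contained in $(0,L)$.

We claim that, for free $y$, there are arbitrarily large $d$ with $e(d)$ arbitrarily close to $y$ and

$$e(d-a)>\eta^a\qquad\text{for all }1\le a<d.\tag{4}$$

For $a\ge1$, let $\rho(a)\in(0,L)$ be the residue of $e(a)-y$ modulo $L$. Freeness gives $L-\rho(a)>\eta^a$. By density, $\rho$ has infimum $0$, which is not attained. Hence there are infinitely many $d$ with $\rho(d)<\rho(a)$ for all $1\le a<d$, and $\rho(d)\to0$ along them. For such $d$,

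$$e(d-a)=L+\rho(d)-\rho(a)>\eta^a.$$

This proves the claim.

Free points exist, because the excluded intervals have total length $\eta/(1-\eta)<L$. Moreover, let $d\ge1$, and let $I\subseteq(0,\eta^{2d})$ be an open interval of length $2\eta^{4d}$. Then $I$ contains a free point. Indeed, the excluded intervals with $a\le6d$ start at or above $\kappa^{6d}\ge\eta^{2d}$. The remaining ones have total length at most $\eta^{6d}$.

*Step 2: choosing the number.* By Step 1, we can successively choose $d_0,\dots,d_J$, each satisfying (4), such that $\eta^{-d_0}\ge2(c+1)$ and, for $j<J$,

$$d_{j+1}\ge2d_j,\qquad|e(d_{j+1})-c_j\eta^{3d_j}|<\eta^{4d_j}.$$

Put $n_j=d_j+\dots+d_J$ and $n_{J+1}=0$. Step 3 will show that this agrees with the notation of Section 5.3.

For $j<J$ we have

$$\sum_{i=j+2}^Je(d_i)\le2(c+1)\eta^{6d_j}\le\eta^{4d_j}.$$

The sum $\sum_{i>j}e(d_i)$ is thus at most $(c+1)\eta^{3d_j}\le\eta^{2d_j}<L$. So it equals $e(n_{j+1})$, and

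$$|e(n_{j+1})-c_j\eta^{3d_j}|\le2\eta^{4d_j},\qquad e(n_{j+1})\le\eta^{2d_j}.\tag{5}$$

The second inequality also holds for $j=J$.

Let $j\le J$ and $1\le a<d_j$. By (1) and (5),

$$e(d_j-a)+e(n_{j+1})\le L-\kappa^{d_j}+\eta^{2d_j}<L.$$

This sum therefore equals $e(n_j-a)$, and by (4) it exceeds $\eta^a$. Consequently,

$$(1+\eta^a)\,w(n_j-a)<1.\tag{6}$$

*Step 3: computing the tails.* Consider the splittings $n_j=a+b$ for $j\le J$.

- For $a<d_j$, the score is at most $1$, by (6) and because $A(0)=1$.
- For $a>d_j$, the score is at most $1+\eta^{d_j+1}$.
- For $a=d_j$, the score is at least $(1+\eta^{d_j})(1-\eta^{2d_j})>1+\eta^{d_j+1}$, by (5).

Hence $\sigma(n_j)=n_{j+1}$. For $j<J$ we have $n_{j+1}\ge d_j$, so $n_j\in S$. Neither $n_J$ nor $0$ is in $S$.

Since $u-u^2/2\le1-\exp(-u)\le u$ for $u\ge0$, the estimates (5) give

$$|\xi_j-c_j|\le3\eta^{d_j}\qquad(j<J).\tag{7}$$

*Step 4: acceptance.* For $j<J$, the number $n_j$ satisfies (G1) by (5) and the growth of the $d_j$. By (7), the premise of (G2) holds for $n_j$ only if $c_j$ is the state of a non-halting configuration. In that case $j+5<J$, and the conclusion of (G2) follows from (2) and (7). Thus $n_0,\dots,n_{J+1}$ are all good. Together with (7), this gives (A1) for $n_0$.

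Every other $b\le n_0$ has the form $n_j-a$ with $1\le a<d_j$. Then $A(n_0-b)\le1+\eta^a$, so $A(n_0-b)w(b)<1$ by (6). This proves (A2). ∎

### Proof of Theorem 6

Let $f$ be a size formula. We first express $f(n)=0$ by an arithmetic formula with bounded quantifiers. We then simulate those quantifiers by $\star$.

*Arithmetic formulae.* Take as atoms the inequalities $\tau\ge0$, where $\tau$ is a rational polynomial in the powers $p^m,q^m$ of variables $m$. Let quantifiers range over $\{0,\dots,n\}$. The equation $a+b=a'$ is expressed by $p^ap^b=p^{a'}$.

Repeat the constructions in the proof of Lemma 2, with these formulae in place of Presburger formulae and these polynomials in place of terms. Comparisons of terms are now atoms. All auxiliary variables are sizes of subheaps, so they are at most $n$. By induction on $f$, we obtain a formula equivalent to $f(n)=0$.

Negated atoms can be removed. Clearing denominators gives $c>0$ and $K$ such that $\tau(\bar m)>0$ is equivalent to $\tau(\bar m)-c\,p^{K\sum_im_i}\ge0$. Hence $f(n)=0$ is effectively equivalent to

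$$Q_1m_1\le n\ \cdots\ Q_dm_d\le n\colon\ \varphi(n,m_1,\dots,m_d),$$

where each $Q_i$ is a quantifier and $\varphi$ is built from atoms by $\wedge$ and $\vee$.

*Translation.* Take variables $x_0,\dots,x_d$, and consider stacks on which their values are distinct. Write $\#_i$ for $\#(z.1=x_i)$. Represent $n$ by $\#_0$ and $m_i$ by $\#_i$. We translate each arithmetic formula into a formula with values in $[\frac14,\frac34]$, which is at least $\frac12$ exactly when the arithmetic formula holds.

- An atom $\tau\ge0$ becomes $\frac12+c\tau$ for a sufficiently small rational $c>0$. This is a convex combination of monomials $\mu$, complements $1-\mu$, $[\mathsf{true}]$ and $[\mathsf{false}]$.
- The connectives $\wedge$ and $\vee$ become $\min$ and $\max$.
- Choose $K$ with $p^K\le\frac13$, and put $u_i=\prod_{j\ne i}(p^{\#_j})^K$. If $g$ translates the body, then $\exists m_i$ becomes $g\star u_i$, and $\forall m_i$ becomes $1-((1-g)\star u_i)$.

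To justify the last item, consider a splitting that gives $u_i$ a cell counted by some $\#_j$ with $j\ne i$. Its value is at most $\frac34\cdot\frac13=\frac14$, so it cannot improve the maximum. Thus $g\star u_i$ maximizes $g$ over $m_i\in\{0,\dots,\#_i\}$, with all other counts fixed. The universal case is dual.

Let $g$ be the translation of the whole formula. Let $g'$ be the translation of $\bigvee_i(p^{m_i}-p^n)^2>0$, which says that the counts are not all equal. Then

$$\tfrac12\cdot\prod_{i<j}[x_i\ne x_j]+\tfrac12\cdot[\mathsf{false}]\ \models\ \max(g,g')$$

holds if and only if $f(n)=0$ for all $n$.

If $f(n)\ne0$, there is a counterexample of treewidth at most one. Choose distinct non-locations $s(x_i)$, and for each $i$ allocate $n$ cells whose fields all equal $s(x_i)$. The claim now follows from Theorem 5. ∎

## C Appendix to Section 6

### Proof of Theorem 7

Let $\mathcal C_t$ be the class of states with at most $t$ dangling locations. We show that every verification term has a computable presentation on $\mathcal C_t$, for every $t$.

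We use one symmetry property, which follows by induction. A verification term depends on only finitely many variables. It is invariant under every permutation of $\mathsf{Vals}$ that fixes $0$ and maps $\mathsf{Locs}$ onto itself.

Formulae are covered by Theorem 2, and pointwise operations by Lemma 2. The rules of Section 3.1 reduce composite programs to these cases and the following two.

*The case of a deterministic statement.* We include the auxiliary statement $x:=\mathtt{new}_v(\bar E)$. It allocates the location $s(v)$, and faults unless $s(v)$ is an unallocated location.

For each deterministic statement, $\mathsf{post}$ maps $\mathcal C_t$ into $\mathcal C_{t+k}$. Let $V$ contain the variables of the statement. The domain of $\mathsf{post}$ is definable, and the structure $\mathfrak S_V$ of the successor state is first-order definable inside that of the current state. Definable predicates and sets can therefore be pulled back along $\mathsf{post}$.

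Take a presentation of $X$ on $\mathcal C_{t+k}$ whose ghost variables do not occur in the statement. Changing them commutes with $\mathsf{post}$. As the new predicate, take "$\mathsf{post}$ is undefined, or $\gamma$ holds after $\mathsf{post}$". Pull back the sets $Z_i$, and add a flag that makes the value $0$ when $\mathsf{post}$ is undefined. This presents $\mathsf{wp}[C](X)$ on $\mathcal C_t$.

*The case $x:=\mathtt{new}(\bar E)$.* Let $V$ contain the variables of $X$ and of the statement. Introduce ghost variables $u_0,\dots,u_t$ with two definable requirements:

- $s(u_0)$ is a location outside the universe of $\mathfrak S_V(s,h)$;
- every dangling location is among $s(u_1),\dots,s(u_t)$.

These requirements can be met on $\mathcal C_t$.

An unallocated location $\ell$ is in $s(V)$, is dangling, or lies outside the universe. In the last case, the transposition of $\ell$ and $s(u_0)$ shows that allocating either one gives the same value of $X$. Hence, under the requirements,

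$$\mathsf{wp}[x:=\mathtt{new}(\bar E)](X)=\min_v\ \mathsf{wp}[x:=\mathtt{new}_v(\bar E)](X),$$

where $v$ ranges over those variables in $V\cup\{u_0,\dots,u_t\}$ whose value is an unallocated location. There is at least one such variable, namely $u_0$.

Present each of these finitely many terms by the previous case, with its own further ghost variables. All requirements can be met by assigning the $u_i$ first and the other ghost variables afterwards. Add flags that record which $v$ are eligible. The minimum is then tame by Lemma 2.

*Proof of item 1.* Membership in $\mathcal C_t$ is definable. Add it to $\gamma$ and argue as in the proof of Theorem 3.

*Proof of item 2.* We compute a width bound outside which $X$ vanishes, and then apply item 1. Such a bound is given for confined formulae, and is inherited by the pointwise operations.

Suppose that $X'$ vanishes on states of width greater than $t$, and that $\mathsf{wp}[C](X')$ is positive at $(s,h)$. Then some execution of $C$ leads from $(s,h)$ to a state $(s',h')$ of width at most $t$. The heaps $h$ and $h'$ differ on at most $N$ addresses, where $N$ is the number of statements in $C$.

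After deleting these addresses, every remaining edge in the graph of $h$ is an edge in the graph of $h'$. So $h$ has treewidth at most $t+N$. A dangling location of $h$ is dangling in $h'$, is one of the changed addresses, or occurs in the $h$-record of a changed address. Thus $(s,h)$ has width at most $t+(k+1)N$. ∎
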